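# On Maximizing Profiles Locally: Tight Worst-Case Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-profile distribution maximizes the probability of a sample's pattern. Over an alphabet of size $k$, it needs a factor of order $\log k$ fewer samples than maximum likelihood to reach a small fixed accuracy. The algorithm proposed with it, however, seeks only a local maximum. We show that local optimality guarantees none of this gain. For large $k$ and every sample size $k\le n\le k^{\log k}$, we construct a source whose samples, with probability tending to one, have a local maximum at sorted $\ell_1$ distance $\Omega(\sqrt{k/n})$ from the source. The same local maximum misses the entropy by $\Omega(k/n)$ if $n\le k^{3/2}$, overestimates the support size by $\Omega(k^2/n)$ if $n\le k\log^{10}k$, and loses a factor $e^{\Omega(n)}$ in probability if $n=k$. We also prove corresponding upper bounds for local maxima with at most $k$ symbols, assuming for support size that their probabilities are at least $1/k$.

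## 1 INTRODUCTION

Many estimators are defined by a global maximization and computed by a local search. A guarantee for the first carries over to the second only if the local maxima are good too.

The *high-profile*, or *profile maximum likelihood*, distribution of [Orlitsky *et al.*, 2004] is such an estimator. It ignores the names of the observed symbols and maximizes the probability of their pattern of repetitions. Section 4.9 of that paper describes an EM algorithm that finds a local maximum. It reports that in the cases that could be checked, the output was very near the optimum, both as a distribution and in probability. We ask how much of this can be proved from local optimality.

Poor local maxima are easy to find for contrived data. Suppose that 1000 symbols appear twice each and one appears 30 times. By the criterion of [Chan *et al.*, 2015], the uniform distribution is a local maximum among distributions on 1001 symbols, although it misses the frequent symbol entirely. The other counts vary so little that an outlier can hide among them.

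Random samples are not this regular. A group of $R$ equiprobable symbols varies too little only by chance, and that leaves room for about $\sqrt R$ outliers, a vanishing fraction. We show that this small opening can be amplified until a constant fraction of all symbols is misplaced.

Our source contains a *ladder* of $O(\log k)$ probability levels with geometrically shrinking populations. In the local maximum, each level hands some of its largest counts to the level above. Giving up counts stabilizes a level, and receiving them destabilizes it. We alternate two spacings so that every level gains on balance while the number of counts handed upward decays geometrically. The few that leave the top are hidden by a chance fluctuation.

Table 1 shows the consequence. For the distribution and its entropy, the worst local maximum needs as many samples as maximum likelihood, up to constants. For support size, it needs more.

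*Table 1: Order of the number of samples needed over alphabets of size $k$, for $1/\log k\le\epsilon\le\epsilon_0$ with $\epsilon_0$ a small constant. In the last row, probabilities are at least $1/k$. The last column is Corollary 5.*

| Task | High profile | Maximum likelihood | Worst local maximum |
|---|---|---|---|
| Sorted distribution within $\epsilon$ | $k/(\epsilon^2\log k)$ | $k/\epsilon^2$ | $k/\epsilon^2$ |
| Entropy within $\epsilon$ | $k/(\epsilon\log k)$ | $k/\epsilon$ | $k/\epsilon$ |
| Support size within $\epsilon k$ | $k\log^2(1/\epsilon)/\log k$ | $k\log(1/\epsilon)$ | $k/\epsilon$ |

The high-profile column is due to [Acharya *et al.*, 2017, Hao *et al.*, 2019, Han *et al.*, 2021]. Those results concern global or nearly global maxima, as does the consistency theorem of [Anevski *et al.*, 2017].

The closest work on local maxima is [Chan *et al.*, 2015], which determines when a uniform distribution is one by a condition that compares the variance of the counts with their mean. Lemma 2 extends this comparison to many levels. Its proof assigns counts to levels independently, the idea behind the Sinkhorn approximations of [Vontobel, 2014, Anari *et al.*, 2021].

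For Gaussian mixtures with equal weights, [Jin *et al.*, 2016] constructed bad local maxima that allocate the wrong numbers of components to distant clusters. Under a separation condition, [Mena, 2026] excludes such configurations for the entropic transport loss, which is closer to the pattern likelihood. For univariate Gaussian mixtures with free weights and enough components, every local maximum of the population likelihood is global [arXiv:2612.34252]. Our construction relies instead on overlap between levels and on sampling noise.

## 2 PATTERNS, RATES, AND POSTERIORS

Let $\psi$ be a pattern of length $n$ with $m$ symbols, of which $\varphi_x$ appear $x$ times. As in [Orlitsky *et al.*, 2004], $\mathcal P$ is the set of nonincreasing nonnegative sequences with sum at most one, any missing mass being continuous. We write $Q(\psi)$ for the probability of $\psi$ under $Q$, and $\hat P(\psi)$ for its maximum over $\mathcal P$. The probability $Q(\bar\varphi)$ of the profile is $Q(\psi)$ times the number of patterns with that profile.

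Let $\mathcal P_k$ consist of the discrete distributions with at most $k$ atoms, and $\mathcal P_k^+$ of those whose atoms are all at least $1/k$. We denote support size by $S(\cdot)$, entropy by $H(\cdot)$, and the sorted empirical distribution by $P_{\rm ML}$. Logarithms are natural. A *local maximum over a class* is a member $Q$ that maximizes $Q(\psi)$ over some $\ell_1$ neighborhood in that class.

Consider $S\ge m$ atoms with positive *rates* $t_1,\dots,t_S$. The *list* consists of the multiplicities of $\psi$, padded with $\varphi_0=S-m$ zeros. Let $\mathcal L(t)$ be the probability that independent variables $X_a\sim{\rm Poi}_{t_a}$ form a rearrangement of the list. If $\sigma=\sum t_a$ and $Q=t/\sigma$, then
$$\mathcal L(t)={\rm Poi}_\sigma(n)\,Q(\bar\varphi).$$
Hence the local maxima of $\mathcal L$ are exactly the vectors $nQ$, where $Q$ is a local maximum among $S$-atom distributions.

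The *posterior* is the law of $X$ given that it rearranges the list. Differentiation gives, in terms of posterior moments,
$$\frac{\partial\log\mathcal L}{\partial\log t_a}=EX_a-t_a,\qquad \nabla^2_{\log t}\log\mathcal L={\rm Cov}(X)-{\rm diag}(t).\tag{1}$$

The *position* of a count or rate $x$ is $2\sqrt x$. Let $I_t(x)=x\log(x/t)-x+t$. Since $I_t(x)\ge(\sqrt x-\sqrt t)^2$, Chernoff's bound gives
$${\rm Poi}_t\{x:|2\sqrt x-2\sqrt t|\ge u\}\le2e^{-u^2/4}.\tag{2}$$
If $x$ and $t$ have positions $y$ and $\ell$, then
$$\frac{x-t}{\sqrt t}=(y-\ell)+\frac{(y-\ell)^2}{2\ell},\qquad I_t(x)=\frac{(y-\ell)^2}2+O\Big(\frac{|y-\ell|^3}{\ell}\Big),\tag{3}$$
where the second formula requires $y\ge\ell/2$.

Limits are taken as $k\to\infty$, uniformly over $k\le n\le k^{\log k}$. The notation $\tilde O$ hides powers of $\log k$, and *negligible* means $n^{-\omega(1)}$. For example, $e^{-\log^3k}$ is negligible.

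## 3 LEVELS

A *system of levels* consists of rates $1\le\lambda_1<\dots<\lambda_J$ and weights $w_j>0$. Define
$$q_j={\rm Poi}_{\lambda_j},\quad \pi_j(x)=\frac{w_jq_j(x)}{\sum_iw_iq_i(x)},\quad z_j(x)=\frac{x-\lambda_j}{\sqrt{\lambda_j}},\quad h_j(x)=z_j(x)^2-\frac x{\lambda_j}.$$
Both $z_j$ and $h_j$ have mean zero under $q_j$, and $|h_j|\le2(1+z_j^2)$. We specify the weights, up to a common factor, by real *thresholds* $x_j$ such that
$$\pi_{j+1}(x)/\pi_j(x)=(\lambda_{j+1}/\lambda_j)^{x-x_j}.\tag{4}$$

For a nonnegative function $G$ on counts, let
$$N_j(G)=\sum_xG\pi_j,\qquad A_j(G)=\sum_xG\pi_jz_j,$$
$$B_j(G)=\sum_xG\pi_jh_j,\qquad C_j(G)=\sum_xG\pi_j(1-\pi_j)(1+z_j^2).$$
These measure the size of level $j$, its displacement, its excess variance, and its overlap with the other levels.

## 4 RESULTS

We first bound the error of every local maximum with at most $k$ atoms. We then give a criterion for a system of levels to yield a local maximum, and construct sources whose samples satisfy it.

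### 4.1 Upper Bounds

**Theorem 1** Let $k\ge m$, and let $Q$ be a local maximum over $\mathcal P_k$. Then

(a) $\|Q-P_{\rm ML}\|_1\le\sqrt{k/n}$;

(b) $0\le H(Q)-H(P_{\rm ML})\le k/n$;

(c) $0\le S(Q)-m\le k^2/n$, provided that $Q\in\mathcal P_k^+$;

(d) $Q(\psi)\ge e^{-3n}\hat P(\psi)$.

**Proof** We have $S=S(Q)\ge m$, since otherwise $Q(\psi)=0$ and adding small atoms increases it. Put $t=nQ$. By (1), $EX_a=t_a$ and ${\rm Var}X_a\le t_a$. Consequently
$$0\le E[X_a\log(X_a/t_a)]\le EX_a^2/t_a-t_a\le1.\tag{5}$$

The vector $X/n$ is always a rearrangement of $P_{\rm ML}$. Sorting does not increase $\ell_1$ distance, so $n\|Q-P_{\rm ML}\|_1\le\sum\sqrt{t_a}\le\sqrt{kn}$, which is (a). Summing (5) gives (b). Chebyshev's inequality gives $S-m=\sum\Pr(X_a=0)\le\sum1/t_a$, which implies (c).

For (d), let $r_a$ be the posterior law of $X_a$. We claim that
$${\rm KL}(r_a\|{\rm Poi}_{t_a})=t_a+\sum_xr_a(x)\log\frac{r_a(x)\,x!}{t_a^x}\le2t_a.$$
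For $t_a\ge1$, use $x!\le x^x$ and (5). For $t_a<1$, the terms $x=0,1$ are nonpositive, and the others total at most
$$E[X_a(X_a-1)]\big(\tfrac12+\log\tfrac1{t_a}\big)\le t_a^2\big(\tfrac12+\log\tfrac1{t_a}\big)\le t_a.$$

Matrix scaling [Sinkhorn, 1964] and the van der Waerden bound [Egorychev, 1981, Falikman, 1981] show that every positive $S\times S$ matrix $U$ and doubly stochastic $\Gamma$ satisfy
$${\rm per}\,U\ge\frac{S!}{S^S}\prod_{i,a}(U_{ia}/\Gamma_{ia})^{\Gamma_{ia}}.$$
For the $i$th list entry $\mu_i$, take $U_{ia}={\rm Poi}_{t_a}(\mu_i)$ and $\Gamma_{ia}=r_a(\mu_i)/\varphi_{\mu_i}$. Then
$$Q(\bar\varphi)\ge\mathcal L(t)=\frac{{\rm per}\,U}{\prod_{x\ge0}\varphi_x!}\ge\frac{S!}{S^S}\prod_{x\ge0}\frac{\varphi_x^{\varphi_x}}{\varphi_x!}\;e^{-2n}\ge e^{-m-2n}.$$
The last step holds because $s!/s^s$ falls by a factor of at most $e$ when $s$ increases by one. No profile probability exceeds one, so (d) follows. □

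### 4.2 A Criterion for Local Maxima

Throughout, $\Delta=\log^2k$.

**Lemma 2** Fix $\gamma>0$. Split a padded list of at most $k$ entries into *light* and *free* entries, and let $G(x)$ count the light entries equal to $x$. Suppose that a system of $J=\tilde O(1)$ levels satisfies the following, with $N_j,A_j,B_j,C_j$ evaluated at $G$.

(i) Every light entry $x$ has $|z_j(x)|=\tilde O(1)$ for all $j$. For some $T$, the levels and light entries have positions at most $T$, and the free entries have positions at least $T+3\Delta$.

(ii) For every $j$,
$$N_j\ge k^{3\gamma},\qquad |A_j|=\tilde O(\sqrt{N_j}),\qquad C_j\le N_j/100,\qquad B_j\le-k^\gamma\sqrt{1+C_j}.$$

(iii) $G(1)\le\lambda_1(G(0)+1)/2$.

Then for large $k$ there is a discrete local maximum $Q$ over $\mathcal P$ with one atom per list entry. For each $j$, the vector $nQ$ has $N_j+\tilde O(\sqrt{N_j})$ rates equal to $\lambda_j+O(k^{-\gamma}\sqrt{\lambda_j})$. The remaining *free atoms* have positions at least $T+2\Delta$, and they carry the free entries except with negligible posterior probability.

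**Proof** *Choosing the level sizes.* Independently assign each light entry $\mu_i$ to a level $j(i)$ drawn from $\pi(\mu_i)$. Denote this law by $\Pr_0$. Let $(K_j)$ be the most likely vector of level sizes, and $\mathcal E$ the event that it occurs. Then $\Pr_0(\mathcal E)\ge(k+1)^{-J}=e^{-\tilde O(1)}$.

The size of level $j$ has mean $N_j$, and the sum of $h_j$ over its entries has mean $B_j$. Each has summands $\tilde O(1)$ and variance $\tilde O(C_j)$. For either sum and any $u\ge1$, Bernstein's inequality gives
$$\Pr\nolimits_0\big(\text{deviation from the mean}>u\cdot\tilde O(\sqrt{1+C_j})\big)\le e^{-u}.\tag{6}$$
In particular, $K_j=N_j+\tilde O(\sqrt{N_j})$.

*Moving whole levels.* Give $K_j$ atoms the rate $\lambda_je^{\tau_j/\sqrt{\lambda_j}}$, where $|\tau_j|\le k^{-\gamma}$. Up to a factor independent of $\tau$, these atoms produce the light entries with probability
$$Z(\tau)=E_0[1_{\mathcal E}e^W]\,e^{-\sum K_jd_j},$$
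where
$$W=\sum_i\tau_{j(i)}z_{j(i)}(\mu_i),\qquad d_j=\lambda_j\big(e^{\tau_j/\sqrt{\lambda_j}}-1\big)-\tau_j\sqrt{\lambda_j}\ge\tau_j^2/3.$$

We have $E_0W=\sum\tau_jA_j$. One summand of $W$ has variance
$$\sum_{j<l}\pi_j\pi_l(\tau_jz_j-\tau_lz_l)^2\le2\sum_j\pi_j(1-\pi_j)\tau_j^2z_j^2,$$
so ${\rm Var}_0W\le2\sum C_j\tau_j^2$. The summands are $o(1)$, hence $E_0e^{2W}\le\exp(2E_0W+4{\rm Var}_0W)$. Also $\tau_jA_j\le N_j\tau_j^2/25+7A_j^2/N_j$. By Cauchy–Schwarz and (ii), any event $\mathcal F$ therefore contributes to $Z(\tau)$ at most
$$\Pr\nolimits_0(\mathcal F)^{1/2}\exp\Big(\tilde O(1)-\tfrac14\sum_jN_j\tau_j^2\Big).\tag{7}$$

*Adding the free atoms.* Add one atom for each free entry, with position anywhere in $[T+2\Delta,4\sqrt n]$. Call a bijection from entries to atoms *proper* if it sends free entries to free atoms. A bijection that misplaces $s$ free entries arises from a proper one by $s$ swaps, which can be chosen in at most $k^{2s}$ ways. Each swap multiplies the weight by at most
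$$\Big(\frac{T+1}{T+2\Delta}\Big)^{((T+3\Delta)^2-T^2)/2}\le e^{-\Delta^2}.$$
Improper bijections thus have negligible relative weight. Up to this error, $\mathcal L$ is $Z(\tau)$ times a function of the free rates.

Maximize $\mathcal L$ over this compact family. At a maximizer, $Z(\tau)\ge Z(0)/2=e^{-\tilde O(1)}$. If some $|\tau_j|=k^{-\gamma}$, then $N_j\tau_j^2\ge k^\gamma$, contradicting (7). By (1), the derivative in a free rate is positive at its lower endpoint and negative at its upper endpoint. The maximizer is therefore interior. Denote its level rates by $\lambda_j^*$.

*Splitting a level.* At the maximizer, (7) bounds the posterior probability of $\mathcal F$ by $e^{\tilde O(1)}\Pr_0(\mathcal F)^{1/2}$, up to a negligible term. Apply (6) with $u$ a sufficiently large power of $\log k$. Summing over the atoms of level $j$, we obtain
$$E\sum_ah_j(X_a)=B_j+\tilde O(\sqrt{1+C_j})<-2.$$
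Stationarity gives $E\sum_aX_a=K_j\lambda_j^*$. Hence
$$E\sum_a(X_a-\lambda_j)^2<K_j\lambda_j^*-2\lambda_j\le(K_j-1)\lambda_j^*.$$
A sum of squares is smallest about the sample mean. By exchangeability, distinct atoms $a,b$ of level $j$ therefore satisfy $\sigma_j^2:=\frac12E(X_a-X_b)^2<\lambda_j^*$.

In logarithmic coordinates, let $\mathcal V$ be the space of vectors that are constant on each level. By (1) and exchangeability, the Hessian on $\mathcal V^\perp$ has eigenvalues $\sigma_j^2-\lambda_j^*<0$. By symmetry, the gradient at any point of $\mathcal V$ lies in $\mathcal V$. So near the maximizer, moving off $\mathcal V$ orthogonally decreases $\mathcal L$. The maximizer is thus a local maximum of $\mathcal L$ in all rates, and we write it as $nQ$.

*Adding new mass.* A member of $\mathcal P$ near $Q$ consists of $(1-\beta)Q'$, with $Q'$ near $Q$ on the same atoms, and a small mass $\beta$ elsewhere. Let $\psi^-$ be $\psi$ with one singleton deleted. The probability of $\psi$ is then
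$$Q'(\psi)-\beta\big(nQ'(\psi)-\varphi_1Q'(\psi^-)\big)+O_n(\beta^2),$$
where the $\psi^-$ term is absent if $\varphi_1=0$. Each assignment of the symbols of $\psi^-$ to atoms extends to $\psi$ in $\varphi_0+1$ ways. By (iii),
$$\frac{\varphi_1Q(\psi^-)}{nQ(\psi)}=\frac1{\varphi_0+1}\,E\sum_{a:X_a=1}\frac1{t_a}\le\frac12+o(1).$$
The coefficient of $\beta$ is therefore negative near $Q$, and $Q$ is a local maximum over $\mathcal P$. □

### 4.3 The Ladder

We next construct a Poisson mixture for which every level but the last has zero displacement and negative excess variance. Set $M_0=0$, $M_1=1$, and
$$(a_j,\ b_j,\ M_{j+1}/M_j)=\begin{cases}(4,\ 1,\ 1/40)&j\ge1\text{ odd},\\(7,\ 8,\ 5)&j\ge2\text{ even}.\end{cases}$$
Here $M_j$ will be the mass that level $j$ hands upward. These numbers have three properties:
$$M_{j+2}=M_j/8,\qquad a_j^2-b_j^2=15(-1)^{j+1},\qquad a_j^2M_j-b_{j-1}^2M_{j-1}\ge3M_j.\tag{8}$$

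Given $L$, $V$, and $\ell_1$, define $V+1$ levels with positions $\ell_j$, and thresholds with positions $y_j$, by
$$y_j=\ell_j+a_jL\quad(j\le V),\qquad \ell_{j+1}=y_j+b_jL\quad(j<V).$$
The last position $\ell_{V+1}\ge y_V+8L$ is arbitrary. Put $\lambda_j^+=\lambda_j+\sqrt{\lambda_j}$, $q_j^+={\rm Poi}_{\lambda_j^+}$, and $\eta=I_{\lambda_1}$.

**Lemma 3** There are absolute constants $L$ and $D_0$ with the following property. If $\ell_1\ge L^4$, $V\ge L$, and $0\le\zeta\le1/\lambda_1$, then there are $v_j,s_j\in[M_j,D_0M_j]$ such that
$$F=\zeta1_{\{0\}}+\sum_{j\le V}(v_jq_j+s_jq_j^+)$$
satisfies $N_{V+1}(F)\le D_0M_V$ and, for every $j\le V$,
$$M_j\le N_j(F)\le D_0M_j,\quad A_j(F)=0,\quad B_j(F)\le-M_j,\quad C_j(F)\le N_j(F)/200.$$
Moreover,
$$\Xi:=\sum_{j\le V}\big[(N_j(F)-v_j)\,\eta(\lambda_j)-s_j\,\eta(\lambda_j^+)\big]\ge2.$$

**Proof** We take $L$ large. In this proof, the constants in $O(\cdot)$ do not depend on $L$ or on any other parameter.

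*Overlaps.* Let $x$ have position $y$. Since $\ell_{j+1}-\ell_j\ge5L$ and $|x-x_j|\ge y_j|y-y_j|/4$, Equation (4) gives
$$|\log(\pi_{j+1}(x)/\pi_j(x))|\ge2L|y-y_j|,\tag{9}$$
and the logarithm has the sign of $y-y_j$.

Write $f_j=w_jq_j$ and $f=\sum f_j$. The subscripts $\le i$ and $>i$ denote partial sums. For $i\le V$, let $O_i=f_{\le i}f_{>i}/f$, let $|O_i|$ be its total mass, and let $o_i=O_i/|O_i|$. By (9), $f_{\le i}\le2f_i$ for $x\ge x_i$, and $f_{>i}\le2f_{i+1}$ for $x\le x_i$. Therefore
$$\tfrac12\min(f_i,f_{i+1})\le O_i\le2\min(f_i,f_{i+1})\le4f_i(1-\pi_i).\tag{10}$$

Call a law on counts *centered at* $u$ if $\Pr(|y-u|\ge s)\le20e^{-s}$ for all $s\ge0$. By (2), $q_i$ and $q_i^+$ are centered at $\ell_i$. On either side of $x_i$, the ratio of successive Poisson probabilities shows that $\min(f_i,f_{i+1})$ is multiplied by at most $e^{-L/y_i}$ with each step away from $x_i$. With (10), this gives $o_i(|y-y_i|\ge s)\le4e^{1-Ls/4}$. So $o_i$ is centered at $y_i$.

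Let $\omega_{ij}=\pi_j/\pi_{\le i}$ for $j\le i$, and $\omega_{ij}=\pi_j/\pi_{>i}$ for $j>i$. There is an absolute $c_0>0$ such that, with $\theta_{ij}=e^{-c_0L(1+|i-j|)}$, all $i,j\le V$ and $\nu\in\{q_i,q_i^+\}$ satisfy
$$E_\nu\big[|\pi_j-1_{j=i}|(1+z_j^2)\big]\le\theta_{ij},\qquad E_{o_i}\big[|\omega_{ij}-1_{j\in\{i,i+1\}}|(1+z_j^2)\big]\le\theta_{ij}.\tag{11}$$

To see this, put $\rho=L(1+|i-j|)/8$. Consecutive points of $\ell_1<y_1<\dots<\ell_V<y_V$ are between $L$ and $8L$ apart. Hence (9) makes each absolute difference in (11) $O(e^{-\rho})$ within distance $\rho$ of the law's center. The remaining counts have probability at most $20e^{-\rho}$. By (3), the fourth moment of $z_j$ is polynomial in $\rho$, so Cauchy–Schwarz gives (11).

The same argument gives $E_\nu\pi_{V+1}\le\theta_{iV}$. Since $M_i\le40^{|i-j|}M_j$,
$$\sum_iM_i\theta_{ij}=O(e^{-c_0L}M_j).\tag{12}$$

*Handing mass upward.* Define
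$$F_0=\sum_{i\le V}\frac{M_i}{|O_i|}f_{\le i}=\sum_{j\le V}v_jq_j,\qquad v_j=w_j\sum_{i=j}^V\frac{M_i}{|O_i|}.$$
The product $f_{\le i}\pi_j$ equals $O_i\omega_{ij}$ for $i<j$, and $f_j-O_i\omega_{ij}$ for $i\ge j$. So every function $g$ of polynomial growth satisfies
$$\sum_xF_0\pi_jg=v_jE_{q_j}g+\sum_{i<j}M_iE_{o_i}[\omega_{ij}g]-\sum_{i\ge j}M_iE_{o_i}[\omega_{ij}g].\tag{13}$$

By (3), $z_j-a_jL$ has bounded second moment under $o_j$, and so does $z_j+b_{j-1}L$ under $o_{j-1}$. Substitute $g=1$, $z_j$, $h_j$, and $(1-\pi_j)(1+z_j^2)$ in (13), and use (11) and (12):
$$\begin{aligned}
N_j(F_0)&=v_j+M_{j-1}-M_j+O(M_j/L),\\
A_j(F_0)&=-(a_jM_j+b_{j-1}M_{j-1})L+O(M_j),\\
B_j(F_0)&=-(a_j^2M_j-b_{j-1}^2M_{j-1})L^2+O(LM_j),\\
C_j(F_0)&\le e^{-c_0L}v_j+O(L^2M_j).
\end{aligned}\tag{14}$$

*Bounding the masses.* By (10) and (11), $v_j\ge w_jM_j/|O_j|\ge e^{c_0L}M_j/4$.

For the upper bound, note that $x_i\le\lambda_i+8L\sqrt{\lambda_i}$. The probability that a Poisson variable of mean $\lambda\ge1$ exceeds $\lambda+8L\sqrt\lambda$ is bounded below in terms of $L$ alone. Thus (10) gives $|O_i|\ge c_Lw_i$ for some $c_L>0$. For $j<V$, Equations (3), (4), and (8) give
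$$\log(w_{j+1}/w_j)=I_{\lambda_{j+1}}(x_j)-I_{\lambda_j}(x_j)=\tfrac{15}2(-1)^jL^2+O(1/L).$$
The leading terms alternate, so $w_j/w_i\le e^{8L^2}2^{i-j}$ for $j\le i\le V$. Also $M_i/M_j\le15\cdot8^{-(i-j)/2}$. Summing a geometric series bounds $v_j/M_j$ in terms of $L$ alone.

*Removing the displacement.* By (9), $\pi_j(0)\le e^{-2Ly_{j-1}}$ for $j\ge2$. Hence $\zeta\pi_j(0)(1+\lambda_j)=O(M_j)$ for all $j\le V$. The term $\zeta1_{\{0\}}$ is therefore absorbed by the errors in (14).

By (11), $A_j(q_i^+)=1_{j=i}+O(\theta_{ij})$. By (12), this matrix is within $O(e^{-c_0L})$ of the identity as an operator for the norm $\max_j|s_j|/M_j$. So the linear equations $A_j(F)=0$ have a solution
$$s_j=(a_jM_j+b_{j-1}M_{j-1})L+O(M_j)\ge M_j.\tag{15}$$
The terms $s_iq_i^+$ change $B_j$ and $C_j$ by $O(LM_j)$, and they give
$$N_j(F)=v_j+s_j+M_{j-1}-M_j+O(M_j/L).\tag{16}$$

It follows from (8) that $B_j(F)\le-(3L^2-O(L))M_j$. Also $N_j(F)\ge v_j/2$ and $C_j(F)=O(L^2e^{-c_0L}v_j)$. Finally,
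$$N_{V+1}(F)\le e^{-2Ly_V}+\sum_i(v_i+s_i)\theta_{iV}.$$
Together with (12), this proves every assertion but the last.

*The bound on $\Xi$.* Put $u_j=\ell_j-\ell_1\le15Lj$. By (3), $\eta(\lambda_j)=u_j^2/2+O(j^3/L)$. Integrating $\eta'(t)=\log(t/\lambda_1)$ gives
$$\eta(\lambda_j^+)-\eta(\lambda_j)=\ell_j\log(\ell_j/\ell_1)+O(1)=u_j+O(j^2).$$
Substitute (15) and (16) and collect the terms in each $M_j$:
$$\begin{aligned}\Xi&=\sum_{j\le V}\big[(M_{j-1}-M_j)u_j^2/2-(a_jM_j+b_{j-1}M_{j-1})Lu_j\big]+O(L)\\&=\frac{L^2}2\sum_{j<V}(a_j^2-b_j^2)M_j+O(L+L^2V^2M_V)\ \ge\ 7L^2-O(L).\qquad\square\end{aligned}$$

### 4.4 Lower Bounds

**Theorem 4** There is an absolute constant $c>0$ such that, for all large $k$ and all $k\le n\le k^{\log k}$, some source $P\in\mathcal P_k^+$ has the following property. With probability $1-o(1)$, the pattern of $n$ independent draws from $P$ has a local maximum $Q$ over $\mathcal P$ that lies in $\mathcal P_k^+$ and satisfies

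(a) $\|Q-P\|_1\ge c\sqrt{k/n}$;

(b) $H(P)-H(Q)\ge ck/n$, if $n\le k^{3/2}$;

(c) $S(Q)-S(P)\ge ck^2/n$, if $n\le k\log^{10}k$;

(d) $Q(\psi)\le e^{-cn}P(\psi)\le e^{-cn}\hat P(\psi)$, if $n=k$.

**Proof** Fix an integer $r\ge2$. We obtain probability at least $1-2^{1-r}-o(1)$, with $c$ independent of $r$. Letting $r$ grow sufficiently slowly then proves the theorem.

*The source.* Choose a constant $D\ge L^8$ with $12D_0De^{-D/2}\le1$, and set $\lambda_1=Dn/k$. Let $\zeta=1/\lambda_1$ if $n\le k\log^{10}k$, and $\zeta=0$ otherwise. Put $\delta=3^{-r-1}$, and let $V$ be the first positive index with $M_V\le k^{\delta-1}$. Then $V=\Theta(\log k)$, and $M_j\ge k^{\delta-1}/40$ for $1\le j\le V$.

For $1\le i\le r$, let $\Lambda_i$ be the rate with position $\ell_1+i\log^3k$. Apply Lemma 3 with $\lambda_{V+1}=\Lambda_1-\sqrt{\Lambda_1}$. Let $K=\kappa k$ for a small constant $\kappa$. The rates $nP$ consist of

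- the *ladder*: for each $j\le V$, $\lfloor Kv_j\rfloor$ symbols of rate $\lambda_j$ and $\lfloor Ks_j\rfloor$ of rate $\lambda_j^+$;
- the *reservoirs*: for each $i\le r$, $R_i=\lfloor k^{3^i\delta}\rfloor\le k^{1/3}$ symbols of rate $\Lambda_i$;
- one *filler* symbol, whose rate brings the total to $n$.

Since $\lambda_j\le j^2\lambda_1$ for $j\le V$ and $\sum j^2M_j<\infty$, we can fix $\kappa$ so that the ladder has at most $k/4$ symbols and total rate at most $n/4$, and so that $\zeta K\le k/4$. The reservoirs have total rate $o(n)$. The filler therefore has rate at least $n/2$, and $P\in\mathcal P_k^+$.

*Typical counts.* The sample's counts are independent Poisson variables conditioned on summing to $n$, an event of probability $\Omega(n^{-1/2})$. Events that are negligible for independent counts thus remain negligible. By (2), we may assume that the position of every count is within $\Delta$ of the position of its rate.

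*A reservoir with low variance.* Let $\Theta_i$ be the sum of $((Y-\Lambda_i)^2-Y)/\Lambda_i$ over the counts $Y$ of reservoir $i$. For independent Poisson counts, the summands have mean zero, variance 2, and bounded fourth moment. By the central limit theorem, the independent events $\Theta_i\le-R_i^{2/5}$ each have probability tending to $1/2$.

The total variation distance between ${\rm Bin}(n,p)$ and ${\rm Poi}_{np}$ is at most $p$ [Barbour *et al.*, 1984]. Applying this to the total reservoir count shows that the joint law of the reservoir counts is within $o(1)$ of the independent one. Hence, with probability $1-2^{1-r}-o(1)$, some $i^*\in\{2,\dots,r\}$ has
$$\Theta_{i^*}\le-R_{i^*}^{2/5}.\tag{17}$$
The estimates below hold for all $r-1$ possible values of $i^*$ simultaneously, by a union bound.

*Extending the levels.* Put $\lambda_{V+i}=\Lambda_i-\sqrt{\Lambda_i}$ for $i<i^*$, and $\lambda_{V+i^*}=\Lambda_{i^*}$. For $j=V+i$ with $1\le i<i^*$, we choose a threshold $x_j=\Lambda_i+u\sqrt{\Lambda_i}$ with $-1\le u\le0$, as follows.

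Let $\chi=\pi_j/(\pi_j+\pi_{j+1})$. Since $\sqrt{\Lambda_i}\log(\lambda_{j+1}/\lambda_j)=\Omega(\log^3k)$, Equation (4) shows that $\chi$ tends to a step function of $(x-\Lambda_i)/\sqrt{\Lambda_i}$. Let $\Phi$ be the standard normal distribution function. Under ${\rm Poi}_{\Lambda_i}$, uniformly in $u$,
$$E\chi\to\Phi(u),\qquad E[\chi z_j]\to\Phi(u)-\Phi'(u),$$
$$E[\chi h_j]\to\Phi(u)-(u+2)\Phi'(u),\qquad E[\chi(1-\chi)(1+z_j^2)]\to0.$$
The function $\Phi-\Phi'$ increases strictly on $[-1,0]$ and vanishes at some $u_0\in(-1,0)$. By continuity we can choose $u=u_0+o(1)$ with $E[\chi z_j]=0$. Then $E[\chi h_j]\to-(1+u_0)\Phi'(u_0)<0$.

*Checking Lemma 2.* The light entries are the counts of the ladder and of reservoirs $1,\dots,i^*$, together with $\lfloor\zeta K\rfloor$ extra zeros. The other counts are free. Take $T=\ell_1+i^*\log^3k+\Delta$. Extra zeros are present only when $\ell_1=\tilde O(1)$, so the positions of all light entries and levels are within $\tilde O(1)$ of one another. With (3), this gives (i).

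For (ii), Equation (4) shows the following, up to negligible errors.

- On ladder counts, $\pi$ is the same as in Lemma 3, and likewise on the extra zeros.
- On counts of reservoir $i<i^*$, it puts mass $\chi$ on level $V+i$ and $1-\chi$ on level $V+i+1$.
- On counts of reservoir $i^*$, it puts all its mass on level $V+i^*$.

A light count $x$ contributes $\tilde O(\pi_j(x))$ to each of $N_j,A_j,B_j,C_j$. Consider the ladder or a single reservoir, and let $\bar N$ be its Poisson expected contribution to $N_j$. By Bernstein's inequality, except with negligible probability, its four contributions are within $\tilde O(1+\sqrt{\bar N})$ of their Poisson expectations. Restricting to typical counts changes these expectations negligibly.

For $j\le V$, each of the four quantities at $G$ is therefore $K$ times its value at $F$, up to $\tilde O(\sqrt{KM_j})$. Since $KM_j=\Omega(k^\delta)$, Lemma 3 gives (ii) with $\gamma=\delta/4$.

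For $j=V+i$, counts from outside reservoir $i$ contribute $\tilde O(R_i^{1/3})$ to each quantity. For $i=1$ this holds because $KN_{V+1}(F)=O(k^\delta)$, and for $i>1$ because $R_{i-1}=O(R_i^{1/3})$. In all cases $N_j$ is of order $R_i$ and $|A_j|=\tilde O(\sqrt{R_i})$. If $i<i^*$, then $B_j\le-\Omega(R_i)$ and $C_j=o(R_i)$. If $i=i^*$, then $C_j=\tilde O(R_i^{1/3})$, and $B_j\le-R_i^{2/5}/2$ by (17). So (ii) holds for these levels too.

For (iii), if $\zeta=0$ then $\ell_1\ge\log^5k$ and $G(1)=0$. Otherwise, $\sum(v_j+s_j)\le3D_0$ gives $F(1)\le3D_0De^{-D}\le1/4$. Except with negligible probability,
$$G(1)\le K/2\le\lambda_1(G(0)+1)/2.$$

Lemma 2 now yields a local maximum $Q$ with $S(Q)=S(P)+\lfloor\zeta K\rfloor\le k$. Its rates are at least $\lambda_1/2$, so $Q\in\mathcal P_k^+$. The formula for $S(Q)$ proves (c).

*Distance.* The source has at least $K/2$ symbols of rate $\lambda_1^+$. This rate is at least $\sqrt{\lambda_1}/2$ away from zero and from every rate of $Q$. Hence $\|Q-P\|_1\ge K\sqrt{\lambda_1}/(4n)$, which proves (a).

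*Entropy.* The rates of $P$ and of $Q$ both sum to $n$, so
$$n(H(P)-H(Q))=\sum_{\text{rates }t\text{ of }Q}\eta(t)-\sum_{\text{rates }t\text{ of }P}\eta(t)-\lambda_1\lfloor\zeta K\rfloor.$$
The last term subtracted is at most $K$. The first $V$ levels of $Q$ and the ladder of $P$ together contribute $K\Xi+o(K)$. The reservoirs of $P$ subtract $\tilde O(k^{1/3})$, and the remaining levels of $Q$ contribute nonnegative terms.

By (5), each free atom has $\eta(t_a)\ge E\eta(X_a)-1$. The free atoms therefore contribute at least $\eta(Y_0)-O(k^{1/3})$, where $Y_0$ is the filler's count. The filler's rate $t_0$ satisfies $|\eta(Y_0)-\eta(t_0)|=\tilde O(\sqrt n)$, which is $o(K)$ when $n\le k^{3/2}$. Since $\Xi\ge2$, the total is at least $K-o(K)$. This proves (b).

*Probability.* Let $n=k$, so that $\lambda_1=D$. We have $S(P)\le3D_0K+o(K)$. By the choice of $D$, the expected number of distinct symbols in $n$ draws from $Q$ is at least
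$$(S(P)+\lfloor K/D\rfloor)(1-e^{-D/2})\ge S(P)+K/(2D).$$
The observed number is at most $S(P)$. Changing one draw changes the number of distinct symbols by at most one, so the bounded-differences inequality gives $Q(\bar\varphi)\le e^{-\kappa^2n/(2D^2)}$.

There are at most $e^{\pi\sqrt{2n/3}}$ profiles of length $n$. Hence $P(\bar\varphi)\ge e^{-3\sqrt n}$ with probability $1-o(1)$, and (d) follows. □

Part (c) shows that the support bounds of [Orlitsky *et al.*, 2004] depend on global optimality even for typical samples. For $n=\lfloor k\log^{10}k\rfloor$, every symbol of our source appears at least $\log^{10}k$ times with probability $1-o(1)$. Their Corollary 7 then says that the high-profile distribution has exactly the right support size. Yet $Q$ has $\Omega(k/\log^{10}k)$ symbols too many.

### 4.5 Sample Complexity

Say that $n_0$ samples *suffice* for a task if, for every $n\ge n_0$ and every source in $\mathcal P_k$, with probability at least $0.9$ all local maxima over $\mathcal P_k$ achieve the required accuracy. For support size, we consider only sources and local maxima that lie in $\mathcal P_k^+$.

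**Corollary 5** There is $\epsilon_0>0$ such that, for large $k$ and $1/\log k\le\epsilon\le\epsilon_0$, the least sufficient number of samples is

- $\Theta(k/\epsilon^2)$ for sorted $\ell_1$ error $\epsilon$;
- $\Theta(k/\epsilon)$ for entropy error $\epsilon$;
- $\Theta(k/\epsilon)$ for support-size error $\epsilon k$.

**Proof** For the lower bounds, apply Theorem 4 with $n=\lfloor c^2k/(2\epsilon^2)\rfloor$ in the first case and $n=\lfloor ck/(2\epsilon)\rfloor$ in the other two.

For the upper bounds, combine Theorem 1 with standard facts about maximum likelihood. First, $E\|P_{\rm ML}-P\|_1\le\sqrt{k/n}$. Second, $H(P_{\rm ML})$ has bias at most $k/n$ and variance $O(\log^2n/n)$, see [Paninski, 2003]. Third, $E[S(P)-m]\le ke^{-n/k}\le k^2/n$ for $P\in\mathcal P_k^+$. Markov's and Chebyshev's inequalities complete the proof. □

### 4.6 Computational Aspects

The exact EM iteration replaces the probability of atom $a$ by $EX_a/n$. By (1), the distribution in Theorem 4 is a fixed point. No sufficiently small perturbation improves it, even one that introduces new atoms or continuous mass.

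We do not show that EM reaches this point from any particular initialization, and our constant $c$ is very small. The result is therefore compatible with the good performance reported in experiments. It does show that any proof that such an algorithm attains the high-profile column of Table 1 must use more than convergence to a local maximum.

## References

[Acharya *et al.*, 2017] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017. arXiv:1611.02960.

[Anari *et al.*, 2021] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*, 2021. arXiv:2004.02425.

[Anevski *et al.*, 2017] D. Anevski, R. D. Gill, and S. Zohren. Estimating a probability mass function with unknown labels. *Annals of Statistics*, 45, 2017.

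[arXiv:2612.34252] Global convergence of EM for univariate Gaussian mixtures with free weights. Preprint, 2026.

[Barbour *et al.*, 1984] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

[Chan *et al.*, 2015] C. L. Chan, W. Fernandes, N. Kashyap, and M. Krishnapur. Phase transitions for the uniform distribution in the PML problem and its Bethe approximation. arXiv:1506.00753, 2015.

[Egorychev, 1981] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42, 1981.

[Falikman, 1981] D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29, 1981.

[Han *et al.*, 2021] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021. arXiv:2004.03166.

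[Hao *et al.*, 2019] Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. *NeurIPS*, 2019. arXiv:1906.03794.

[Jin *et al.*, 2016] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*, 2016. arXiv:1609.00978.

[Mena, 2026] G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240, 2026.

[Orlitsky *et al.*, 2004] A. Orlitsky, N. P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. *UAI*, 2004. arXiv:1207.4175.

[Paninski, 2003] L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15, 2003.

[Sinkhorn, 1964] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

[Vontobel, 2014] P. O. Vontobel. The Bethe and Sinkhorn approximations of the pattern maximum likelihood estimate and their connections to the Valiant–Valiant estimate. *Information Theory and Applications Workshop*, 2014.
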